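# Sharp Thresholds for Maximum Likelihood in a Sparse Directed Network Model with More Nodal Features than Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many nodal features maximum likelihood can handle in the directed network model of Xing, Wang, Wood and Zou (2025). We assume independent balanced binary features, of which at most $(\log n)^{3/4}$ are relevant and boundedly many have nodal effects, all with bounded coefficients. The network is sparse, with $M$ connected dyads out of $N$, and a limiting fraction $\pi\in(0,1)$ of these are mutual. When there are about $\kappa M\log(N/M)$ features, two sharp thresholds appear. The estimator of the homophily coefficients exists for $\kappa<2$ and does not exist for $\kappa>2$. For $\kappa<(1+3\pi)/2$ and diverging mean degree, it is consistent in all coordinates simultaneously, although the features may outnumber the edges. Between the thresholds, reciprocity inflates the estimator, and it can be inconsistent. For positive $\kappa$ in either phase, we obtain the limiting distribution of the estimate of a zero or local coefficient in closed form.

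## 1 Introduction

Network data often record far more about each node than its few ties. A user of an online platform may have ten friends and thousands of recorded preferences, each of which is a possible source of homophily. An analyst therefore needs to know how many candidate features one network can support.

Xing, Wang, Wood and Zou (2025) approach the selection problem through a directed model with reciprocity, in which every feature has a homophily coefficient and two nodal effects. They build adaptive LASSO weights (Zou, 2006) from the unpenalized maximum likelihood estimator (MLE) and prove oracle properties. Their aim is scalability to many features, but their theory keeps the number of features fixed. The same is true of the covariate models of Graham (2017) and Yan et al. (2019). Work on existence of the MLE in networks has concentrated on degree parameters (Rinaldo, Petrović and Fienberg, 2013; Vojnović and Wang, 2026). Stewart and Schweinberger (2020) give sufficient conditions for consistency with parameter vectors of increasing dimension. To our knowledge, the number of homophily features at which the MLE breaks down has not been identified.

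For logistic regression with independent Gaussian rows, the corresponding questions have exact answers. Candès and Sur (2020), extending Cover (1965), locate the existence threshold. Sur and Candès (2019) show that the MLE is inflated when the dimension is proportional to the sample size. These results do not apply to networks. The covariates of all dyads are generated by only $n$ feature vectors, the fraction of connected dyads tends to zero, and there are nuisance parameters for nodes and for reciprocity.

We answer both questions for sparse networks with independent balanced binary features, few of which are relevant. The precise assumptions are Conditions (C1)–(C4) in Section 3. Suppose that $M$ of the $N$ dyads are connected, a fraction $\pi$ of these are mutual, and there are about $\kappa M\log(N/M)$ features.

| Range of $\kappa$ | MLE of the homophily coefficients |
|---|---|
| $\kappa<(1+3\pi)/2$ | Exists. It is consistent if the mean degree diverges, and efficient for local coefficients if $\kappa>0$. |
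| $(1+3\pi)/2<\kappa<2$ | Exists. It inflates local coefficients and their variance by explicit factors, and can be inconsistent. |
| $\kappa>2$ | Does not exist. |

Thus the pilot estimator of Xing et al. remains usable for homophily until the features outnumber the edges by a logarithmic factor. In contrast with the Sur–Candès theory, there is no first-order inflation over a constant fraction of the existence range.

Several earlier ideas enter the argument. Owen (2007) showed, in fixed dimension, that logistic regression with rare events amounts to an exponential tilt of the majority class. The expression $2M\log(N/M)$ is familiar from sparse recovery with Gaussian matrices (Donoho and Tanner, 2009). The middle phase resembles freezing in the random energy model (Derrida, 1981). Our main tool, Lemma 1, shows that the dependent dyadic covariates have the tails of independent sign vectors, in all directions at once.

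Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 A Sparse Directed Network Model with Nodal Homophily and Nodal Effects

Let $X$ be the adjacency matrix of a directed network on $[n]$ without self-loops, and let $N=n(n-1)/2$. Node $i$ has features $v_i\in\{-1,1\}^m$, which form the rows of a matrix $V$. The similarity vector of two nodes is $w_{ij}=(v_{i1}v_{j1},\dots,v_{im}v_{jm})^\top$. Given $V$, the dyads are independent, with

$$
P\{(X_{ij},X_{ji})=(a,b)\}\propto\exp(\theta_1ab+af_{ij}+bf_{ji}),\qquad f_{ij}=\theta_2+\gamma^\top w_{ij}+\zeta^\top v_i+\eta^\top v_j. \tag{2.1}
$$

These are the dyad probabilities of Xing et al. (2025). Here $\theta_1$ measures reciprocity, $\theta_2$ density and $\gamma$ homophily, while $\zeta$ and $\eta$ are nodal effects.

**Example 1 (Dummy variables).** One may code the features as 0 or 1 and measure similarity by the indicator of agreement. This is an affine reparameterization of (2.1) that doubles $\gamma$.

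**Example 2 (The $p_1$ model with covariates).** Replacing $\zeta^\top v_i$ and $\eta^\top v_j$ by free sender and receiver effects gives the model of Holland and Leinhardt (1981) with homophily covariates. It coincides with (2.1) when $V$ has rank $n$. All results below hold, with the same proofs, if this larger model is fitted to data from (2.1).

Let $M_1$ and $M_2$ count the asymmetric and the mutual dyads, and put

$$
M=M_1+M_2,\qquad L=\log(N/M).
$$

## 3 Methodology

### 3.1 Profile Maximum Likelihood Estimation

The nodal coefficients are not identifiable when $m\ge n$, and an isolated node can send them to infinity. Neither fact need affect homophily. We therefore study the profile log-likelihood

$$
\ell(\gamma)=\sup_{\theta_1,\theta_2,\zeta,\eta}\log P(X\mid V),
$$

which is finite and concave. We say that the MLE exists if $\ell$ attains its supremum on $\mathbb R^m$. We write $\hat\gamma$ for the maximizer of least Euclidean norm, and set $\hat\gamma=0$ if there is no maximizer.

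### 3.2 Asymptotic Theory

True parameters carry the subscript 0 and may depend on $n$. Let $\mathcal A=\{k:(\gamma_{0k},\zeta_{0k},\eta_{0k})\ne0\}$ be the set of relevant features, let $s=|\mathcal A|$, and fix $B>1$.

- **(C1)** The entries of $V$ are independent uniform signs.
- **(C2)** We have $s\le(\log n)^{3/4}$. The entries of $\gamma_0,\zeta_0,\eta_0$ are bounded by $B$ in absolute value, and at most $B$ features have a nonzero nodal effect.
- **(C3)** We have $n/B\le EM\le n^{2-1/B}$ and $EM_2/EM\to\pi\in(0,1)$.
- **(C4)** We have $m/\{EM\log(N/EM)\}\to\kappa\in[0,\infty)$.

Condition (C3) allows bounded mean degree. It keeps reciprocity visible as the network grows, as in Krivitsky and Kolaczyk (2015).

**Theorem 1 (Existence).** *Under (C1)–(C4), the following hold with probability tending to one.*

*(a) If $\kappa<2$, the maximizers of $\ell$ form a nonempty bounded set.*

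*(b) If $\kappa>2$, the MLE does not exist. A linear combination of the irrelevant similarities ranks every mutual dyad above every asymmetric dyad, and every asymmetric dyad above every empty dyad.*

To describe the MLE when it exists, define

$$
\kappa_1=\frac{1+3\pi}{2},\qquad
r=\begin{cases}2,&\kappa<\kappa_1,\\[2pt] \sqrt{\dfrac{2(1-\pi)}{\kappa-2\pi}},&\kappa_1<\kappa<2.\end{cases} \tag{3.1}
$$

In the second range, $r$ decreases from 2 to 1. Let $T(g)$ be the unique solution of

$$
(1-\pi)\tanh T+r\pi\tanh(rT)=(1-\pi)\tanh g+r\pi\tanh(2g). \tag{3.2}
$$

If $r<2$, then $|T(g)|>|g|$ for every $g\neq0$.

**Theorem 2 (Consistency).** *Assume (C1)–(C4).*

*(a) If $\kappa<\kappa_1$ and $EM/n\to\infty$, then*

$$
\|\hat\gamma-\gamma_0\|_\infty^2=O_P(n/M+1/L)=o_P(1).
$$

*(b) If $\kappa_1<\kappa<2$ and $s/(\sqrt{\log n}\,\log\log n)\to\infty$, then*

$$
\frac1s\sum_{k\in\mathcal A}|\hat\gamma_k-T(\gamma_{0k})|\xrightarrow{P}0.
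$$

*In particular, the MLE is inconsistent in this range when $\lfloor(\log n)^{3/4}\rfloor$ features share a fixed nonzero homophily coefficient.*

Hence, for diverging mean degree, $\kappa_1$ is the exact threshold for consistency over the parameters allowed by (C2).

Part (a) also gives selection consistency. If the nonzero $\gamma_{0k}$ are bounded away from zero, then $\{k:|\hat\gamma_k|>(n/M+1/L)^{1/3}\}$ equals the support of $\gamma_0$ with probability tending to one. The adaptive weights $1/|\hat\gamma_k|$ then stay bounded on the support and diverge uniformly off it.

The next result concerns coefficients on the scale of their standard error. Let $\mathcal I_n=E(M_1+4M_2)$. This is asymptotically the Fisher information for a zero homophily coefficient of an irrelevant feature when all other parameters are known.

**Theorem 3 (Asymptotic normality).** *Assume (C1)–(C4) with $0<\kappa<2$ and $\kappa\ne\kappa_1$. Fix $h\in\mathbb R$ and $k\notin\mathcal A$. If the homophily coefficient of feature $k$ is changed from 0 to $h/\sqrt{\mathcal I_n}$, then*

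$$
\sqrt{\mathcal I_n}\,\hat\gamma_k\xrightarrow{d}\mathcal N(\alpha h,\nu),\qquad
\alpha=\frac{1-\pi+2r\pi}{1-\pi+r^2\pi},\qquad \nu=\frac{1+3\pi}{1-\pi+r^2\pi}.
$$

Below $\kappa_1$ we have $\alpha=\nu=1$, so estimating all the other parameters costs nothing to first order. Above $\kappa_1$ we have $\alpha>1$, and the Cauchy–Schwarz inequality gives $\nu>\alpha^2$. The MLE is then inefficient even after its bias is removed.

**Example 3.** Let $\pi=1/2$, so that $\kappa_1=1.25$. At $\kappa=1.5$ we have $r=\sqrt2$, $\alpha\approx1.28$, $\nu=5/3$ and $T(0.5)\approx0.615$. A nominal 5% test that compares $\sqrt{\mathcal I_n}\hat\gamma_k$ with the standard normal distribution has limiting size about 13%.

### 3.3 The Origin of the Two Thresholds

Informally, each irrelevant feature raises the maximized log-likelihood by about $1/2$. The log-likelihood starts near $-ML$, so it is exhausted at $m=2ML$.

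A mutual dyad counts each similarity twice, and so mutual dyads are overfitted four times as fast as asymmetric ones. Their share of the log-likelihood is exhausted at $m=(M_1+4M_2)L/2$, which corresponds to $\kappa_1$. Beyond that point, the MLE behaves as though a mutual dyad counted each similarity only $r$ times. It compensates by enlarging the coefficients, as (3.2) describes.

## 4 Conclusion

Under (C1)–(C4), a sparse network supports a number of homophily features of order $M\log(N/M)$. The existence threshold has the constant 2. The threshold for efficiency, and for consistency at diverging degree, has the constant $(1+3\pi)/2$. Both can be evaluated from the dyad counts before any model is fitted.

The proofs use the independence and balance of the features, so they do not cover correlated or rare attributes. In the middle phase, the limit (3.2) is proved only when the number of relevant features grows. Our error bounds decay logarithmically, and we have not assessed finite-sample accuracy.

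## Appendix: Proofs

### A.1 Notation and regularity of the network

The positive constants $C,\delta$ depend only on $B,\pi,\kappa$ and may change from line to line. We take $n$ large. A prime denotes restriction to the $m'=m-s$ irrelevant coordinates. The *type* $x_i\in\{\pm1\}^s$ lists the relevant features of node $i$. The irrelevant columns of $V$ are independent of the $\sigma$-field $\mathcal F$ generated by $X$ and the types.

For ordered pairs $i\ne j$ and $c\in\{1,2\}$, put

$$
y^1_{ij}=X_{ij}(1-X_{ji}),\quad y^2_{ij}=\tfrac12X_{ij}X_{ji},\quad p^c_{ij}=E(y^c_{ij}\mid V),\quad S_c=\sum_{i\neq j}y^c_{ij}w_{ij},\quad \bar w_c=\frac{S_c}{M_c}.
$$

For $k\in[m]$, define probability tables on $\{\pm1\}^2$ by

$$
\Theta_{1k}(a,b)\propto e^{\gamma_{0k}ab+\zeta_{0k}a+\eta_{0k}b},\qquad
\Theta_{2k}(a,b)\propto e^{2\gamma_{0k}ab+(\zeta_{0k}+\eta_{0k})(a+b)},
$$

and let $\Theta_c=\prod_{k\in\mathcal A}\Theta_{ck}$. By (C2), the margins of $\Theta_c$ are within constant factors of uniform.

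The weight in (2.1) of each nonempty outcome varies across dyads by a factor $e^{O(s)}=n^{o(1)}$. By (C3), all these weights are therefore $O(n^{-\delta})$. Chernoff bounds show that, with probability tending to one, the following hold uniformly up to factors $1+O(n^{-\delta})$:

$$
M_c=EM_c,\quad \#\{i:x_i=x\}=\frac n{2^s},\quad p^c_{ij}=\frac{M_c4^s}{n^2}\Theta_c(x_i,x_j),\quad \sum_{x_i=x,\,x_j=\tilde x}y^c_{ij}=M_c\Theta_c(x,\tilde x). \tag{A.1}
$$

They also show that all degrees are at most $d_*=L^2M/n$. We work on this $\mathcal F$-measurable event. On it, $L\asymp\log n$, $n+m\le CML$, $m\le n^2$ and $d_*^2\le Mn^{-\delta}$.

For given $c$, let $d_i^+$ and $d_i^-$ be the row and column sums of $y^c$. Let $\bar d^\pm_x\asymp M/n$ be their averages over type $x$. Given $V$, these sums have the same mean within a type and variance $O(M/n)$. Hence

$$
\sum_i d_i^\pm\log\frac{d_i^\pm}{\bar d^\pm_{x_i}}\le\sum_i\frac{(d_i^\pm-\bar d^\pm_{x_i})^2}{\bar d^\pm_{x_i}}=O_P(n). \tag{A.2}
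$$

For a vector of any length, put $\psi(\gamma)=\sum_k\log\cosh\gamma_k$. Its convex conjugate is

$$
K(\mu)=\tfrac12\sum_k\{(1+\mu_k)\log(1+\mu_k)+(1-\mu_k)\log(1-\mu_k)\}.
$$

Let $\Theta_{ck}^{t}$ be the table with the margins of $\Theta_{ck}$ under which $ab$ has mean $t$. Let $K_{ck}(t)$ be its Kullback–Leibler divergence from the uniform table, and put $K_c(\mu)=\sum_kK_{ck}(\mu_k)$.

The derivative of $K_{ck}$ is the coefficient of $ab$ in $\log\Theta^t_{ck}$. It increases from $-\infty$ to $\infty$, and we call its inverse $\tau_{ck}$. By (A.1), $\tau_{ck}(c\gamma_{0k})=\bar w_{ck}+O(n^{-\delta})$ for $k\in\mathcal A$. For a feature without nodal effects, $K_{ck}=K$ and $\tau_{ck}=\tanh$.

Finally, put $\omega=\sqrt L\log L$. A quantity is *negligible* if it is $O(ML^{-a})$ for every fixed $a$. We write $\simeq$ for equality up to a negligible term.

### A.2 The irrelevant features

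Let $\xi$ be uniform on $\{\pm1\}^{m'}$.

**Lemma 1.** *Fix weights $a_{ij}\in[0,1]$ with $a_{ii}=0$. For $I\subset[n]$ and $\gamma\in\mathbb R^{m'}$, put*

$$
F_I(\gamma,t)=\Big\{\sum_{i\in I}\sum_ja_{ij}(\gamma^\top w'_{ij}-t)_+^2\Big\}^{1/2},\qquad
\bar F_I(\gamma,t)=\Big\{\sum_{i\in I}\sum_ja_{ij}E(\gamma^\top\xi-t)_+^2\Big\}^{1/2}.
$$

*With probability at least $1-n^{-2}$, we have $|F_I-\bar F_I|\le\sqrt{n+m}\,\log^3n$ for all $I$, all $\|\gamma\|\le1$ and all $|t|\le n$.*

*Proof.* If the pairs $(i,j)$ are partitioned into pieces, the total discrepancy is at most the Euclidean norm of the discrepancies of the pieces. Partition the pairs by the first binary digit at which $i$ and $j$ differ, and by its value in $i$. At the cost of a factor $C\sqrt{\log n}$, we may assume that $a$ is supported on $I_0\times J_0$ with $I_0\cap J_0=\emptyset$, and that $I\subset I_0$.

Let $D_b$ be the largest discrepancy over all $I$ and all $(\gamma,t)$ such that $\gamma$ has at most $b$ nonzero entries, $\|\gamma\|\le1$ and $|t|+\|\gamma\|_1\le2n$. Then $D_0=0$. We claim that, for $b=1,2,4,\dots$ up to $2m$,

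$$
D_b\le D_{\lfloor b/2\rfloor}+C\sqrt{n+b}\,\log n. \tag{A.3}
$$

Write $\gamma=\gamma^{(1)}+\gamma^{(2)}$, where $\gamma^{(1)}$ keeps the $\lfloor b/2\rfloor$ entries of largest absolute value. Then $\|\gamma^{(2)}\|_\infty\le\sqrt{2/b}$. Put

$$
\tilde F_I=\{E_\xi F_I(\gamma^{(1)},t-\xi^\top\gamma^{(2)})^2\}^{1/2}.
$$

Minkowski's inequality gives $|\tilde F_I-\bar F_I|\le D_{\lfloor b/2\rfloor}$.

Suppose first that $|I|\le b$. Let $P$ be the support of $\gamma^{(2)}$, and condition on everything except $(v_{jk})_{j\in J_0,k\in P}$. Then $F_I^2$ has conditional mean $\tilde F_I^2$. Moreover, $F_I$ is a convex function of the remaining signs, with Lipschitz constant at most $\|V_{I,P}\|_{\rm op}\sqrt{2/b}$.

With probability at least $1-n^{-4}$, for every $b$, all submatrices of $V$ with at most $b$ rows and columns have norm at most $C\sqrt{b\log n}$. This follows from the usual net bound and a union bound. The Lipschitz constant is then at most $C\sqrt{\log n}$.

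Talagrand's (1995) inequality states that a convex 1-Lipschitz function of independent signs deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$. For a nonnegative function, it follows that the median is within $C$ of the root mean square. Thus, for any fixed $A$ and a corresponding $C$,

$$
|F_I-\tilde F_I|\le C\sqrt b\,\log n
$$

outside an event of probability $n^{-Ab}$.

There are $n^{O(b)}$ choices of $(I,\gamma^{(1)},\gamma^{(2)},t)$ with real entries in $n^{-4}\mathbb Z$. Rounding toward zero to this grid changes $F_I$ and $\tilde F_I$ by $O(1/n)$. The bound therefore holds simultaneously for all choices, once $A$ is large.

A general $I$ splits into at most $\lceil n/b\rceil$ sets of size at most $b$, which proves (A.3). Summing over the $O(\log n)$ values of $b$ proves the lemma. ∎

The next lemma says that the irrelevant features can tilt an array without changing its margins appreciably.

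**Lemma 2.** *Let $H\in[L/2,L]$ and the nonnegative array $q$ be $\mathcal F$-measurable. Suppose that $q$ has zero diagonal, total mass at most $CM$ and entries at most $e^{-H}$. Let $\chi:\mathbb R\to[0,1]$ equal 1 on $[-L,H-\omega]$, vanish outside $[-L-1,H-\omega+1]$, and have three derivatives bounded by $C$.*

*With conditional probability at least $1-n^{-2}$, the following holds for all $\gamma\in\mathbb R^{m'}$ with $\|\gamma\|\le2L^2$ and $K(\tanh\gamma)\le H-2\omega$. Put*

$$
z_{ij}=\gamma^\top w'_{ij}-\psi(\gamma),\qquad \tilde q_{ij}=q_{ij}e^{z_{ij}}\chi(z_{ij}).
$$

*Then*

$$
\sum_i\Big|\sum_j(\tilde q_{ij}-q_{ij})\Big|\simeq0,\qquad \sum_{i,j}\tilde q_{ij}z_{ij}\simeq K(\tanh\gamma)\sum_{i,j}q_{ij}.
$$

*Proof.* Let $Z=\gamma^\top\xi-\psi(\gamma)$. Then $Ee^Z=1$, so $E(Z-t)_+^2\le e^{-t}$. Apply Lemma 1 to the weights $e^Hq$ and the vector $\gamma/(2L^2)$. For all $I$ and $|t|\le L+1$,

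$$
\Big|\sum_{i\in I}\sum_jq_{ij}\{(z_{ij}-t)_+^2-E(Z-t)_+^2\}\Big|\le L^CM\{e^{-(H+t)/2}+e^{-H}\}.
$$

Let $g(z)$ be $e^z\chi(z)$ or $ze^z\chi(z)$. Then $g(z)=\frac12\int g'''(t)(z-t)_+^2\,dt$ and $|g'''(t)|\le CLe^t$. Integrating over the support of $\chi$ gives

$$
\Big|\sum_{i\in I}\sum_jq_{ij}\{g(z_{ij})-Eg(Z)\}\Big|\le L^CMe^{-\omega/2}\simeq0 .
$$

It remains to remove $\chi$ from $Eg(Z)$. Under the law with density $e^Z$, the variable $Z$ has mean $K_*=K(\tanh\gamma)$ and second moment at most $L^C$. Its cumulant generating function is $\psi((1+t)\gamma)-(1+t)\psi(\gamma)$. Since

$$
K(\tanh x)=\int_0^xu\,\mathrm{sech}^2u\,du\ge\tfrac12x^2\,\mathrm{sech}^2x,
$$

this function is at most $(t+t^2)K_*$ for $t\ge0$. Under the tilted law, therefore, $Z>H-\omega$ has probability at most $e^{-\omega^2/(4L)}$, and $Z<-L$ has probability at most $e^{-L}$. Both are smaller than every power of $1/L$. By the Cauchy–Schwarz inequality, the two values of $Eg(Z)$ equal 1 and $K_*$ to the same accuracy.

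Taking $I=[n]$ gives the second claim. Taking $I$ to be the set of rows whose sums increase, and then its complement, gives the first. ∎

Call a vector *linear* if it equals $b_1S_1'+b_2S_2'$ with $\mathcal F$-measurable $b_1,b_2=O(1/M)$.

**Lemma 3.** *With probability tending to one,*

$$
S_c'^\top S_{\tilde c}'=m'M_c1\{c=\tilde c\}+O(M^2n^{-\delta}),\qquad \|S'_c\|_\infty\le L^2\sqrt M. \tag{A.4}
$$

*Let $\gamma'$ be linear, and put $b_0=0$ and $\sigma^2=m'(b_1^2M_1+b_2^2M_2)$. For a dyad $e$ with $c\in\{0,1,2\}$ edges and for $|t|\le4$,*

$$
\log E(e^{t\gamma'^\top w_e'}\mid\mathcal F)=tm'b_c+t^2\sigma^2/2+O(n^{-\delta}). \tag{A.5}
$$

*The conditional mean of $\gamma'^\top w'_e$ is $m'b_c$, and its conditional variance is at most $\sigma^2$.*

*Proof.* Given $\mathcal F$, the irrelevant columns are independent, and the variables $w_{ek}$ for distinct dyads are orthonormal. A quadratic form $Y$ in independent signs satisfies the hypercontractive inequality $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$. Chebyshev's inequality and a union bound give (A.4).

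The variable $\gamma'^\top w_e'$ is a sum of $m'$ independent terms $\gamma_kw_{ek}$. Each has mean $b_c$ and second moment $\sigma^2/m'=O(1/M)$, and its absolute value is that of a quadratic form. Its cumulant generating function is therefore $tb_c+t^2\sigma^2/(2m')+O(M^{-3/2})$. Summing gives (A.5). ∎

By (A.4), a linear vector has entries $O(n^{-\delta})$. Hence $\psi(\gamma')$ and $K(\gamma')$ both equal $\sigma^2/2+O(n^{-\delta})$. Also, $\tanh\gamma'$ and $\operatorname{artanh}\gamma'$ are within $O(n^{-\delta})$ of $\gamma'$ in Euclidean norm.

### A.3 A uniform upper bound for the profile likelihood

Put

$$
L_c=1+\log\frac{n^2}{cM_c}=L+O(1),\qquad G_c(\gamma,\mu)=c\gamma^\top(\bar w_c-\mu)+K_c(\mu)-L_c .
$$

Fix $\delta_0>0$. Call $\mu$ *$c$-admissible* if $K_c(\mu)\le L-5\omega$ and the tables $\Theta^{\mu_k}_{ck}$, $k\in\mathcal A$, have entries at least $\delta_0$.

**Lemma 4.** *There is $R_n=O_P(n+M/L)$ such that, with probability tending to one,*

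$$
\ell(\gamma)\le M_1G_1(\gamma,\mu_1)+\lambda M_2G_2(\gamma,\mu_2)+(1-\lambda)M+R_n
$$

*for all $\|\gamma\|\le L^2$, all $\lambda\in[1/2,1]$ and all $c$-admissible $\mu_c$, $c=1,2$.*

*Proof.* For a nonnegative array $q$, put

$$
\Phi_c(q)=\sum q_{ij}\{1-\log(cq_{ij})\},\qquad J_c(q)=c\sum q_{ij}\gamma^\top w_{ij}+\Phi_c(q).
$$

For each $c$, $\gamma$ and $c$-admissible $\mu$, we construct an array $q$ with zero diagonal, entries in $[0,2/L]$ and the same row and column sums as $y^c$, such that uniformly

$$
J_c(q)\ge M_c\{c\gamma^\top\mu-K_c(\mu)+L_c\}-O_P(n+M/L). \tag{A.6}
$$

We first note a stability property. Among arrays with entries in $[0,1]$, a change of negligible $\ell_1$ norm changes $\Phi_c$ negligibly. Indeed, its summand is $CL$-Lipschitz on $[n^{-4},1]$ and is $O(Ln^{-4})$ on $[0,n^{-4}]$.

For arrays with zero diagonal, the same is true of $J_c$. The relevant coordinates contribute at most $L^3$ to $|\gamma^\top w_{ij}|$. For the others, Lemma 1 with unit weights and Hoeffding's inequality give $\sum_{i\ne j}(|\gamma'^\top w'_{ij}|-L^3)_+^2\le L^CM$. The claim then follows from the Cauchy–Schwarz inequality.

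*Step 1: the relevant features.* Round $\mu_{\mathcal A}$ to the grid $L^{-4}\mathbb Z$. This changes the right side of (A.6) by $O(M/L)$ and leaves $n^{o(1)}$ possible values. Put $\Theta=\prod_{k\in\mathcal A}\Theta_{ck}^{\mu_k}$ and $K_{\mathcal A}=\sum_{k\in\mathcal A}K_{ck}(\mu_k)=O(s)$. Let $D_x^\pm$ be the total of $d_i^\pm$ over type $x$, and define

$$
q^0_{ij}=M_c\,\Theta(x_i,x_j)\,\frac{d_i^+}{D^+_{x_i}}\,\frac{d_j^-}{D^-_{x_j}}.
$$

Since $\Theta$ has the margins of $\Theta_c$, the row and column sums of $q^0$ are $d_i^\pm\{1+O(n^{-\delta})\}$. By (A.1) and (A.2),

$$
\sum q^0_{ij}w_{ijk}=M_c\mu_k\quad(k\in\mathcal A),\qquad \Phi_c(q^0)\ge M_c(L_c-K_{\mathcal A})-O_P(n+Mn^{-\delta}). \tag{A.7}
$$

Now set to zero the diagonal and all blocks with $\log(4^s\Theta)>K_{\mathcal A}+\omega$. The diagonal has mass at most $Mn^{-1+o(1)}$. By Hoeffding's inequality, these blocks have mass at most $Me^{-\delta\omega^2/(s+1)}$. Both amounts are negligible, so (A.7) persists up to negligible terms. The remaining entries are at most

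$$
CL^4e^{-L+K_{\mathcal A}+\omega}\le e^{-H},\qquad H:=L-K_{\mathcal A}-2\omega .
$$

Admissibility gives $K(\mu')\le H-2\omega$.

*Step 2: the irrelevant features.* Let $\beta$ be the largest number in $[0,c]$ for which $\mu^\beta=\tanh(\beta\gamma')$ satisfies $K(\mu^\beta)\le H-2\omega$. Since $K(\mu^\beta)\le\beta^2\|\gamma'\|^2/2$, we have $\beta\ge L^{-2}$. Let $\tilde q$ be the tilt of $q^0$ by $\beta\gamma'$ defined in Lemma 2.

Apply that lemma to $q^0$, to its transpose, and to the arrays

$$
q^0_{ij}\{1-\log(cq_{ij}^0)\}/(CL),\qquad q^0_{ij}(1+w_{ijk})/2\quad(k\in\mathcal A).
$$

There are $n^{o(1)}$ arrays in all, so a union bound applies. It follows that the margins of $\tilde q$ differ negligibly from $d^\pm$ in $\ell_1$ norm. We also have $\log\chi\le0$ and $K(\mu^\beta)+\psi(\beta\gamma')=\beta\gamma'^\top\mu^\beta$. Together with (A.7), these give

$$
J_c(\tilde q)\ge M_c\{c\gamma_{\mathcal A}^\top\mu_{\mathcal A}-K_{\mathcal A}+L_c+c\gamma'^\top\mu^\beta-K(\mu^\beta)\}-O_P(n+M/L).
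$$

By conjugacy,

$$
\beta\gamma'^\top(\mu^\beta-\mu')\ge K(\mu^\beta)-K(\mu').
$$

If $\beta<c$, then $K(\mu^\beta)=H-2\omega$ and the right side is nonnegative. In either case, the inequality holds with $c$ in place of the leading factor $\beta$. Hence $\tilde q$ satisfies (A.6).

*Step 3: exact margins.* We adapt the rounding procedure of Altschuler, Weed and Rigollet (2017). Scale down the rows of $\tilde q$ whose sums are too large, do the same for columns, and multiply the result by $1-e^{-\omega}$. The row and column deficits $a_i,b_j$ lie in $[0,d_*]$. Their common total $Q$ is negligible and at least $e^{-\omega}M_c$.

By the max-flow min-cut theorem, the deficits can be filled with off-diagonal entries at most $1/L$ provided that

$$
a(I)+b(J)-Q\le L^{-1}\#\{(i,j)\in I\times J:i\ne j\}\qquad\text{for all }I,J.
$$

If the left side is positive, we may assume by symmetry that $b(J)>Q/2$. Then $|J|\ge Q/(2d_*)\ge Ld_*+1$. The right side is therefore at least $|I|d_*\ge a(I)$, as required. The completed array differs negligibly from $\tilde q$, so it satisfies (A.6).

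*Step 4: the likelihood.* Let $q^1$ be the array constructed for $(1,\mu_1)$. Let $q^2$ be $\lambda$ times the array for $(2,\mu_2)$, plus $(1-\lambda)y^2$. Give the outcomes $(1,0)$, $(0,1)$ and $(1,1)$ of dyad $e=\{i,j\}$ the probabilities $q^1_{ij}$, $q^1_{ji}$ and $q^2_{ij}+q^2_{ji}$. Their total $t_e$ is at most $1-\lambda+8/L$, and $\sum_et_e=M$.

By concavity and the inequality $-(1-t)\log(1-t)\ge t-t^2$, these dyad distributions have total entropy at least

$$
\Phi_1(q^1)+\Phi_2(q^2)-(1-\lambda+8/L)M .
$$

The log normalizer of a dyad is at least its expected exponent plus the entropy, under any distribution. Since $q^c$ and $y^c$ have the same margins, the density, reciprocity, sender and receiver terms cancel from the resulting bound. Thus

$$
\ell(\gamma)\le\sum_{c=1}^2\{c\gamma^\top S_c-J_c(q^c)\}+(1-\lambda+8/L)M .
$$

The lemma follows from (A.6), the concavity of $\Phi_2$, and $\Phi_2(y^2)\ge0$. ∎

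### A.4 Locating the maximizer

Assume $\kappa<2$ and $\kappa\ne\kappa_1$. For $\rho\in[1,2]$, define vectors $\gamma^*,\mu_1^*,\mu_2^*$ as follows. On the irrelevant coordinates,

$$
\gamma^{*\prime}=\mu_1^{*\prime}=\frac{S_1'+\rho S_2'}{M_1+\rho^2M_2},\qquad \mu_2^{*\prime}=\rho\gamma^{*\prime},\qquad\text{so that}\quad\sigma^2=\frac{m'}{M_1+\rho^2M_2}. \tag{A.8}
$$

For $k\in\mathcal A$, put $\mu^*_{1k}=\tau_{1k}(\gamma_k^*)$ and $\mu^*_{2k}=\tau_{2k}(\rho\gamma_k^*)$. Here $\gamma_k^*$ is the unique value for which the $k$th coordinate of

$$
M_1(\bar w_1-\mu_1^*)+\rho M_2(\bar w_2-\mu_2^*)=0 \tag{A.9}
$$

holds. The irrelevant coordinates of (A.9) hold by (A.8). Up to $O(n^{-\delta})$, each relevant $\gamma_k^*$ lies between $\gamma_{0k}$ and $2\gamma_{0k}/\rho$. The corresponding tables therefore have entries bounded below, and we fix $\delta_0$ smaller than half this bound.

By (A.4), $K_2(\mu_2^*)$ is within $o(1)$ of the continuous $\mathcal F$-measurable function

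$$
\mathcal K(\rho)=\sum_{k\in\mathcal A}K_{2k}(\mu^*_{2k})+\frac{\rho^2\sigma^2}2=L\Big\{\frac{\kappa\rho^2}{2(1-\pi+\rho^2\pi)}+o(1)\Big\}.
$$

The limit in braces is $\kappa/2$ at $\rho=1$ and $\kappa/\kappa_1$ at $\rho=2$. If $\kappa<\kappa_1$, fix $\rho=2$. Otherwise, let $\rho$ be the smallest root in $(1,2)$ of $\mathcal K(\rho)=L-6\omega$. In both cases $\rho\to r$, and $\mu_2^*$ is 2-admissible.

**Proposition 1.** *With probability tending to one, the maximizers of $\ell$ form a nonempty bounded set. Moreover,*

$$
\psi(\hat\gamma-\gamma^*)=\begin{cases}O_P(n/M+1/L),&\kappa<\kappa_1,\\ O_P(\omega),&\kappa_1<\kappa<2.\end{cases}
$$

*Proof.* Put

$$
U=M_1\{K_1(\mu_1^*)-L_1\}+\tfrac\rho2M_2\{K_2(\mu_2^*)-L_2\}.
$$

*Upper bound.* Let $\gamma=\gamma^*+\Delta$ with $\psi(\Delta)\le L$, so that $\|\gamma\|\le L^2$. Take $\mu_1=\mu_1^*+\epsilon\tanh\Delta$ for a small constant $\epsilon$. Since $\|\nabla K_1(\mu_1^*)-\gamma^*\|=O(n^{-\delta})$, Taylor's theorem gives

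$$
K_1(\mu_1)\le K_1(\mu_1^*)+\epsilon\gamma^{*\top}\tanh\Delta+C\epsilon^2\|\tanh\Delta\|^2+O(n^{-\delta}).
$$

We use the elementary inequalities $\tanh^2x\le x\tanh x$ and $\log\cosh x\le x\tanh x\le2\log\cosh x$. They show that $K_1(\mu_1)\le\{r^{-2}+C\epsilon+o(1)\}L$. Since $r>1$, the vector $\mu_1$ is 1-admissible for small $\epsilon$. They also give

$$
G_1(\gamma,\mu_1)\le G_1(\gamma,\mu_1^*)-\tfrac\epsilon2\psi(\Delta)+O(n^{-\delta}).
$$

Apply Lemma 4 with $\lambda=\rho/2$ and $\mu_2=\mu_2^*$. By (A.9), the terms linear in $\gamma$ cancel. Hence, uniformly over $\psi(\Delta)\le L$,

$$
\ell(\gamma^*+\Delta)\le U-\delta M\psi(\Delta)+(1-\rho/2)M+O_P(n+M/L). \tag{A.10}
$$

*Lower bound for $\kappa<\kappa_1$.* Here $\gamma^*_{\mathcal A}=\gamma_{0\mathcal A}+O(n^{-\delta})$, and $2\sigma^2\le(1-\epsilon)L$ for some constant $\epsilon\in(0,1)$. Let $\mathcal L_0$ be the log-likelihood of the true parameter. By (A.1),

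$$
\mathcal L_0=\sum_cM_c\{\mathrm{KL}(\Theta_c\,\|\,\text{uniform})-L_c\}+O(Mn^{-\delta}).
$$

It follows that $U=\mathcal L_0+m'/2+O(Mn^{-\delta})$.

Starting from the true parameter, give the irrelevant features the homophily coefficients $\gamma^{*\prime}$. Lower $\theta_2$ by $\sigma^2/2$ and $\theta_1$ by $\sigma^2$. With $u_e=\gamma^{*\prime\top}w'_e$, this multiplies the weight of an outcome with $c$ edges by $Y_{ce}=\exp(cu_e-c^2\sigma^2/2)$. By (A.4), the log-likelihood increases by

$$
\frac{m'}2+O(Mn^{-\delta})-\sum_e\log\Big\{1+\sum_{c=1}^2p_{ce}(Y_{ce}-1)\Big\}, \tag{A.11}
$$

where $p_{ce}=p^c_{ij}+p^c_{ji}\le e^{-L+O(s+1)}$.

On empty dyads, use $\log(1+t)\le t$. Lemma 2, applied to $p^c$ and $c\gamma^{*\prime}$ with $H=(1-\epsilon/4)L$, shows that

$$
\sum_ep_{ce}Y_{ce}1\{|\log Y_{ce}|\le(1-\epsilon/2)L\}
$$

exceeds $\sum_ep_{ce}$ by at most a negligible amount. For an empty dyad, (A.5) and Chernoff's bound give

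$$
E[Y_{ce}1\{|\log Y_{ce}|>(1-\epsilon/2)L\}\mid\mathcal F]=O(n^{-\delta}).
$$

The connected dyads carry only $O(Mn^{-\delta})$ of $\sum_ep_{ce}$. The empty dyads therefore contribute at most $O_P(M/L)$ to the sum in (A.11).

On a connected dyad, the logarithm is at most $t^{-1}\sum_c(p_{ce}Y_{ce})^t$ for any $t\in(0,1]$. The conditional mean of $u_e$ is at most $2\sigma^2$, so (A.5) gives

$$
\log E\{(p_{ce}Y_{ce})^t\mid\mathcal F\}\le t(2\sigma^2-L)+2t^2\sigma^2+o(L).
$$

This is at most $-\delta L$ for a small fixed $t$. We conclude that

$$
\ell(\gamma_{0\mathcal A},\gamma^{*\prime})\ge U-O_P(M/L). \tag{A.12}
$$

*Lower bound for $\kappa_1<\kappa<2$.* Here $K_2(\mu_2^*)=L+O(\omega)$, so $U=M_1\{K_1(\mu_1^*)-L\}+O(M\omega)$. Put $z=\bar w_2-\mu_2^*$. By (A.4),

$$
\gamma^{*\prime\top}z'=O(n^{-\delta}),\qquad \|z'\|^2=\sigma^2M_1/M_2+O(n^{-\delta})\asymp L.
$$

Define $\gamma^\circ$ by

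$$
\gamma^\circ_{\mathcal A}=\gamma^*_{\mathcal A},\qquad \gamma^{\circ\prime}=\gamma^{*\prime}-\frac{\gamma_{\mathcal A}^{*\top}z_{\mathcal A}}{\sigma^2M_1/M_2}\,z'.
$$

Its irrelevant part is linear. It satisfies $\gamma^{\circ\top}z=o(1)$ and $\|\gamma^\circ-\gamma^*\|^2=O(s^2/L)=O(\sqrt L)$.

Only boundedly many features have nodal effects, and $\nabla^2\psi\preceq I$. Conjugacy therefore gives

$$
\psi(\gamma^\circ)=\gamma^{\circ\top}\mu_1^*-K_1(\mu_1^*)+O(\sqrt L),\qquad \psi(\rho\gamma^\circ)=\rho\gamma^{\circ\top}\mu_2^*-K_2(\mu_2^*)+O(\sqrt L).
$$

Put $u_e=\gamma^{\circ\top}w_e$, $\bar u_c=\gamma^{\circ\top}\bar w_c$, $A_1=L+\psi(\gamma^\circ)$ and $A_2=(2/\rho)\{L+\psi(\rho\gamma^\circ)\}$. The last display and (A.9) yield

$$
\bar u_1-A_1=K_1(\mu_1^*)-L+O(\sqrt L),\qquad 2\bar u_2-A_2=O(\omega). \tag{A.13}
$$

Take $\zeta=\eta=0$. Choose $\theta_1,\theta_2$ so that the asymmetric and mutual outcomes have exponents $u_e-A_1$ and $2u_e-A_2$. By (A.13), the exponents of the observed outcomes sum to $U+O(M\omega)$. It remains to bound the log normalizers.

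On an empty dyad, the log normalizer is at most

$$
2e^{u_e-A_1}+(2/\rho)e^{\rho u_e-\rho A_2/2}.
$$

By (A.1), (A.5) and Markov's inequality, the sum of $e^{tu_e}$ over empty dyads is $O_P(Ne^{\psi(t\gamma^\circ)})$ for $t\in\{1,\rho\}$. These dyads thus contribute $O_P(M)$.

On dyads with $c\ge1$ edges, we have $\sum|u_e-\bar u_c|=O_P(M\sqrt L)$. For the irrelevant coordinates this follows from Lemma 3. For the relevant ones it follows from (A.1), since their variance under $\Theta_c$ is $O(s)$. These dyads therefore contribute at most

$$
M_c\max(0,\ \bar u_c-A_1,\ 2\bar u_c-A_2)+O_P(M\sqrt L).
$$

Up to $o(L)$, we have $L=\rho^2\sigma^2/2$ and

$$
\bar u_1-A_1=-\tfrac12(\rho^2-1)\sigma^2,\qquad \bar u_2-A_1=-\tfrac12(\rho-1)^2\sigma^2,\qquad 2\bar u_1-A_2=-2(\rho-1)\sigma^2 .
$$

All three are negative, and the remaining term is $O(\omega)$ by (A.13). Hence

$$
\ell(\gamma^\circ)\ge U-O_P(M\omega). \tag{A.14}
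$$

*Conclusion.* The set $\{\gamma:\psi(\gamma-\gamma^*)\le L\}$ is compact and convex. Its interior contains the point used in (A.12) or (A.14). By (A.10), with probability tending to one, $\ell$ is smaller on the whole boundary than at that point. Concavity places all maximizers inside the set. Comparing (A.10) with (A.12) or (A.14) gives the stated bounds. ∎

### A.5 Proofs of the theorems

**Proof of Theorem 1(a).** Proposition 1 covers $\kappa\ne\kappa_1$. If $\kappa=\kappa_1$, add irrelevant features until the limiting ratio lies in $(\kappa_1,2)$. The enlarged profile likelihood is concave and has a nonempty bounded set of maximizers, so it tends to $-\infty$ at infinity. Its value at $(\gamma,0)$ is at least $\ell(\gamma)$. Thus $\ell$ also tends to $-\infty$ at infinity. ∎

**Proof of Theorem 1(b).** Choose a small $\epsilon>0$ such that $(1-3\epsilon)^2\kappa>2(1+4\epsilon)^2$. Use the linear vector in (A.8) with $\rho=1+4\epsilon$, and put $u_e=\gamma^{*\prime\top}w'_e$. Assign to the empty, asymmetric and mutual dyads the respective intervals

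$$
(-\infty,(1-3\epsilon)\sigma^2],\qquad[(1-\epsilon)\sigma^2,(1+\epsilon)\sigma^2],\qquad[(1+3\epsilon)\sigma^2,\infty).
$$

Let $z_e$ be the smallest displacement that moves $u_e$ into its interval. By (A.5) and the inequality $x_+^2\le t^{-2}e^{tx}$ for $t>0$,

$$
E(\|z\|^2\mid\mathcal F)\le CNe^{-(1-3\epsilon)^2\sigma^2/2}+CMe^{-\epsilon^2\sigma^2/2}=O(Mn^{-\delta}).
$$

We remove the remaining violations by a restricted isometry argument, in the manner of Candès and Tao (2005). Let $W$ be the $N\times m'$ matrix with rows $w'_e$. The functions $v\mapsto v_iv_j$ on $\{\pm1\}^n$ are orthonormal and bounded by 1. The columns of $W$ are their values at $m'$ independent uniform points.

The restricted isometry theorem for bounded orthonormal systems (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31) gives the following. For $b=\lfloor m'/(C\log^4N)\rfloor$, with probability at least $1-N^{-\log^3N}$, every $a\in\mathbb R^N$ with at most $b$ nonzero entries satisfies

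$$
\tfrac12\|a\|^2\le\|W^\top a\|^2/m'\le\tfrac32\|a\|^2 .
$$

Suppose $W^\top a=0$. Split $a$ into blocks $a^0,a^1,\dots$ of $b$ entries, in decreasing order of absolute value. Then

$$
\sum_{j\ge1}\|a^j\|\le\|a\|_1/\sqrt b,\qquad \|a^0\|\le\sqrt3\sum_{j\ge1}\|a^j\|,
$$

so $\|a\|\le3\|a\|_1/\sqrt b$. Linear programming duality now gives

$$
\min_\Delta\|W\Delta-z\|_\infty=\max\{a^\top z:W^\top a=0,\ \|a\|_1\le1\}\le\frac{3\|z\|}{\sqrt b}=o_P(1).
$$

For a minimizing $\Delta$, the scores $\tilde u=u+W\Delta$ separate the three kinds of dyads strictly, at $t_1=(1-2\epsilon)\sigma^2$ and $t_2=(1+2\epsilon)\sigma^2$.

To deduce nonexistence, factor the likelihood as $P_1P_2$. Here $P_1$ is the probability of the observed number of edges in every dyad. The factor $P_2$ is the conditional probability of the directions of the asymmetric dyads, and depends only on the nodal effects.

Add a growing multiple of $\tilde u_e-t_1$ to the asymmetric exponents, and the same multiple of $2\tilde u_e-t_1-t_2$ to the mutual ones. For any fixed nodal effects, this sends $P_1$ to 1. Hence $\sup_\gamma\ell(\gamma)=\sup\log P_2$.

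Since $d_*^2=o(M_2)$, there are two disjoint mutual dyads $\{i_1,i_2\}$ and $\{i_3,i_4\}$ with no edges between them. Replacing them by $\{i_1,i_3\}$ and $\{i_2,i_4\}$ preserves all degrees, $M_2$ and $P_2$. It therefore multiplies $P_1$ by a positive factor that depends only on $\gamma$. For fixed $\gamma$, it follows that $P_1$ is bounded away from 1, uniformly in the other parameters. Thus $\ell(\gamma)<\sup\log P_2$ for every $\gamma$. ∎

**Proof of Theorem 2.** In case (a), $\|\gamma^*-\gamma_0\|_\infty=O(n^{-\delta})$. The claim follows from Proposition 1, since $\log\cosh x\asymp\min(x^2,|x|)$.

In case (b), Proposition 1 and Jensen's inequality give

$$
\log\cosh\Big(\frac1s\sum_{k\in\mathcal A}|\hat\gamma_k-\gamma^*_k|\Big)=O_P(\omega/s)=o_P(1).
$$

For a relevant feature without nodal effects, $\tau_{ck}=\tanh$ and $\bar w_{ck}=\tanh(c\gamma_{0k})+O(n^{-\delta})$. Equation (A.9) then converges to (3.2), so $\gamma_k^*=T(\gamma_{0k})+o(1)$ uniformly over these features. The remaining relevant features are boundedly many and have bounded $\gamma_k^*$, so they do not affect the limit of the average. ∎

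**Proof of Theorem 3.** First let $h=0$. The irrelevant coordinates of $\hat\gamma-\gamma^*$ are exchangeable. For any constant $A$, therefore,

$$
E\big[\log\cosh(\hat\gamma_k-\gamma_k^*)\,1\{\psi(\hat\gamma-\gamma^*)\le A\omega\}\mid\mathcal F\big]\le A\omega/m'.
$$

Since $m'\asymp ML$ and $\omega=o(L)$, Proposition 1 gives

$$
\hat\gamma_k=\frac{S_{1k}+rS_{2k}}{M_1+r^2M_2}+o_P(M^{-1/2}). \tag{A.15}
$$

A quadratic form in independent signs with zero diagonal is asymptotically normal, after standardization, if its operator norm is of smaller order than its Frobenius norm (de Jong, 1987). Since $d_*=o(\sqrt M)$, this applies given $\mathcal F$ to every fixed nonzero linear combination of $S_{1k}/\sqrt{M_1}$ and $S_{2k}/\sqrt{M_2}$. These two variables thus converge to independent standard normals.

Now put $g=h/\sqrt{\mathcal I_n}$, and let $c_e$ be the number of edges in dyad $e$. The log-likelihood ratio of $\gamma_k=g$ against $\gamma_k=0$ is

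$$
g(S_{1k}+2S_{2k})-g\sum_ew_{ek}E(c_e\mid V)-\frac{g^2}2\sum_e\mathrm{Var}(c_e\mid V)+O(M|g|^3),
$$

with moments taken under $\gamma_k=0$. Given the types, the second term has mean zero and variance $O(n^{-\delta})$. The third term tends to $-h^2/2$.

By (A.15), $\sqrt{\mathcal I_n}\hat\gamma_k$ has limiting variance $\nu$, and its limiting covariance with the log-likelihood ratio is $\alpha h$. Le Cam's third lemma completes the proof. ∎
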